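# A Short Proof of the Optimal Competitive Ratio for Online Knapsack with Known Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wu, Bao, and Zhou on the online knapsack problem with unit capacity, value-to-weight ratios in $[L,U]$, and exactly known total weight. The theorem says that, for infinitesimal items, their Known Weight Algorithm (KWA) has competitive ratio $c=\mathcal W(\frac{U-L}{eL})+1$, where $\mathcal W$ is the Lambert-W function, and that no online algorithm does better in the worst case over all total weights. We derive both directions from one identity for the threshold function. We first apply it at the last item that KWA rejects, obtaining the bound $c/(1-c\epsilon)$ when all weights are at most $\epsilon<1/c$. We then offer an arbitrary algorithm the threshold evaluated at its own expected load, and obtain the lower bound from a telescoping product. This second argument also covers randomized algorithms against an oblivious adversary.

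## Introduction

In the online 0–1 knapsack problem, items are presented one at a time, and each must be packed or discarded on the spot. An algorithm is judged by its *competitive ratio*, the worst-case quotient of the offline optimum by its own value. For a knapsack of capacity 1 and infinitesimal items whose value-to-weight ratios, or *densities*, lie in $[L,U]$, the best ratio is $\ln(\frac UL)+1$ (Zhou, Chakrabarty, and Lukose 2008).

Knowing the total weight $W$ in advance helps. A shipper who knows how much cargo is still to come can refuse cheap cargo early and still leave with a full container. Wu, Bao, and Zhou turn this observation into the Known Weight Algorithm (KWA). Their main result, given as their Theorems 1–3, is that for infinitesimal items KWA has competitive ratio

$$c=\mathcal W\Big(\frac{U-L}{eL}\Big)+1, \tag{1}$$

that this ratio is reached, and that it is optimal in the worst case over $W$. We ask how little is needed to prove all three statements.

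It is enough that the threshold function of KWA is nondecreasing, ends at $U$, and satisfies one known identity (Lemma 1). First, we prove that KWA is $c/(1-c\epsilon)$-competitive when all weights are at most $\epsilon<1/c$. The proof uses the identity once, at the last rejected item. Then, we verify that the ratio $c$ is reached for arbitrarily small items. Finally, we prove that for every weight bound $\epsilon>0$ and every $W\ge1$, every deterministic or randomized online algorithm has ratio at least $c\,(cL/U)^{1/\lfloor W\rfloor}$, which tends to $c$ as $W$ grows.

The main simplification is in this last step. We let the algorithm's expected load determine the next density, and the identity then bounds the algorithm's value directly. No integral inequality has to be solved, no input distribution has to be designed, and no competing algorithm has to be brought into threshold form. Every input in the paper is finite, and no outside result is used.

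## Literature Review

Wu, Bao, and Zhou prove their upper bound through a four-condition lemma that compares, item by item, the increments of the online and offline values. Their optimality proof is an exchange argument on nested sequences, written for competitors obtained from KWA by changing its threshold function. We reprove these results. We do not treat their other two algorithms, for predicted and for limited total weight.

Zhou, Chakrabarty, and Lukose (2008) analyze the threshold algorithm for unknown total weight and prove a matching lower bound by Yao's principle. Our upper bound borrows their device of discounting the value that accepted items carry above the final threshold. In primal-dual terms, this is the usual dual solution of the knapsack linear program. What we add is the choice of the last rejected item as the point of comparison. That choice accounts for the fill-up rule and for finite item sizes in the same inequality.

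### One-Way Trading and k-Search

El-Yaniv et al. (2001) solve one-way trading with a known horizon, and their ratio tends to $c$ as the horizon grows. The closed form (1) and the threshold function used by KWA appear for one-way trading in Sun et al. (2020); see also Sun et al. (2021). The identity in Lemma 1 is the equality case of the sufficient condition in the latter paper, and is not new. In that problem any amount can be traded at one price, so the offline optimum is simply the highest price. Lower bounds in this literature commonly describe an algorithm by its response to continuously rising prices and then solve the resulting inequalities, by a recurrence (Lee et al. 2022) or by Grönwall's inequality (Lechowicz et al. 2024; Wang et al. 2025).

The closest precursor of our lower bound is the $k$-max search adversary of Lorenz, Panagiotou, and Steger (2009). It offers the optimal reservation prices in order, advances after each acceptance, and drops to the minimum price if the algorithm keeps refusing. The idea of playing the optimal thresholds against an arbitrary algorithm is theirs. Their adversary reacts to individual decisions of a deterministic algorithm, and it uses discrete thresholds and a ratio that depend on $k$. Ours uses the threshold of KWA as it stands, and needs neither a stopping rule nor a separate case for a full knapsack. Passing to expected loads to handle randomization is standard, and goes back at least to El-Yaniv et al. (2001).

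## Problem Formulation

Fix $0<L\le U$. An input $I$ is a finite sequence of items with weights $w_i>0$ and values $v_i\in[Lw_i,Uw_i]$. The offline optimum is

$$\mathtt{OPT}(I)=\max\Big\{\sum_i v_ix_i:\ \sum_i w_ix_i\le1,\ x_i\in\{0,1\}\Big\}.$$

An online algorithm knows $L$, $U$, and $W=\sum_i w_i$ at the start. It must fix $x_i$ before seeing item $i+1$, and may never exceed the capacity. Its *load* is the weight accepted so far, and $\mathtt{ALG}(I)$ is its final value. It may be randomized, in which case the input is fixed independently of its random choices.

Let $R_{\epsilon,W}(\mathtt{ALG})$ be the supremum of $\mathtt{OPT}(I)/\mathbb E[\mathtt{ALG}(I)]$ over inputs of total weight $W$ whose weights are all at most $\epsilon$. The competitive ratio for infinitesimal items is

$$R^*(\mathtt{ALG})=\lim_{\epsilon\downarrow0}\ \sup_{W>0}R_{\epsilon,W}(\mathtt{ALG}).$$

The limit exists by monotonicity in $\epsilon$. As in the original theorem, the worst case ranges over all total weights.

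## Known Weight Algorithm (KWA)

By the definition of the Lambert-W function, (1) says that $c\ge1$ and $(c-1)e^c=(U-L)/L$. The threshold function of KWA is

$$\phi(y)=L+(c-1)Le^{cy}. \tag{2}$$

We use this formula for all $y\ge0$, although the algorithm evaluates it only on $[0,1]$.

**Algorithm 1: KWA (Wu, Bao, and Zhou).** When item $i$ arrives, let $y$ be the current load.

1. *Fill-up test.* If $W-\sum_{j<i}w_j\le1-y$, accept the item.
2. *Threshold test.* Otherwise, if $y+w_i\le1$ and $v_i\ge\int_y^{y+w_i}\phi$, accept the item.
3. Otherwise, reject the item.

Either test ensures that the accepted item fits. Accepting item $i$ lowers both sides of the fill-up test by $w_i$, so once that test succeeds, it succeeds for every later item.

### Competitive Analysis of KWA

The next lemma contains everything we use about $\phi$. All proofs are given in the Appendix.

**Lemma 1.** *The function $\phi$ is nondecreasing, and strictly increasing if $L<U$. It satisfies $\phi(0)=cL$, $\phi(1)=U$, and*

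$$\int_0^y\phi+(1-y)L=\frac{\phi(y)}{c}\qquad\text{for all }y\ge0. \tag{3}$$

For $y\le 1$, the left side of (3) is the value of a knapsack filled along the threshold up to load $y$ and topped up at density $L$. KWA earns at least this much, up to an error of one item, while it rejects nothing much denser than $\phi(y)$. This gives the upper bound.

**Theorem 1 (Competitive Ratio Upper Bound).** *If all weights in $I$ are at most $\epsilon<1/c$, then*

$$\mathtt{OPT}(I)\le\frac{c}{1-c\epsilon}\,\mathtt{KWA}(I).$$

*In particular, $R^*(\mathtt{KWA})\le c$.*

The two-group example of Wu, Bao, and Zhou shows that the constant is reached.

**Theorem 2 (Tightness).** *For every $\epsilon>0$, some input $I$ with all weights at most $\epsilon$ satisfies $\mathtt{OPT}(I)=c\cdot\mathtt{KWA}(I)$. Hence $R^*(\mathtt{KWA})=c$.*

For optimality, we read (3) in the other direction. If an algorithm is only offered the threshold at a load it has already reached, and afterwards only density $L$, then it earns *at most* the left side of (3). To achieve a ratio below $c$, it must therefore raise $\phi(\text{load})$ by a fixed factor with every unit of weight offered. This cannot continue for long, because $\phi$ is at most $U$ on $[0,1]$.

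**Theorem 3 (Optimality).** *For every $\epsilon>0$, every $W\ge1$, and every deterministic or randomized online algorithm,*

$$R_{\epsilon,W}(\mathtt{ALG})\ge c\,\Big(\frac{cL}{U}\Big)^{1/\lfloor W\rfloor}.$$

*Letting $W\to\infty$ gives $R^*(\mathtt{ALG})\ge c$.*

When $L<U$, both the limit and the supremum in the definition of $R^*$ are needed. For each fixed $\epsilon>0$ the ratio of KWA exceeds $c$ (see the remark after the proof of Theorem 2), and for $W\le1$ its ratio is 1.

## Conclusion

We have shown that the upper bound and the optimality of KWA, for infinitesimal items and in the worst case over the known total weight, are two readings of identity (3). The same proofs give explicit error terms for finite item size and finite total weight. They do not determine the exact optimal ratio for each fixed $W$.

## References

El-Yaniv, R.; Fiat, A.; Karp, R. M.; and Turpin, G. 2001. Optimal search and one-way trading online algorithms. *Algorithmica*, 30: 101–139.

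Lechowicz, A.; Christianson, N.; Sun, B.; Bashir, N.; Hajiesmaili, M.; Wierman, A.; and Shenoy, P. 2024. Chasing convex functions with long-term constraints. arXiv:2402.14012.

Lee, R.; Sun, B.; Hajiesmaili, M.; and Lui, J. C. S. 2022. Online search with predictions: Pareto-optimal algorithm and its applications in energy markets. arXiv:2211.06567.

Lorenz, J.; Panagiotou, K.; and Steger, A. 2009. Optimal algorithms for k-search with application in option pricing. *Algorithmica*, 55: 311–328.

Sun, B.; Lee, R.; Hajiesmaili, M.; Wierman, A.; and Tsang, D. H. K. 2021. Pareto-optimal learning-augmented algorithms for online conversion problems. arXiv:2109.01556.

Sun, B.; Zeynali, A.; Li, T.; Hajiesmaili, M.; Wierman, A.; and Tsang, D. H. K. 2020. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412.

Wang, Y.; Nourmohammadi Sigaroudi, H.; Sun, B.; Ardakanian, O.; and Tan, X. 2025. Knowing when to stop matters: A unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817.

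Wu, B.; Bao, W.; and Zhou, B. Augmenting online algorithms for knapsack problem with total weight information. The University of Sydney.

Zhou, Y.; Chakrabarty, D.; and Lukose, R. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *Proceedings of the 4th International Workshop on Internet and Network Economics (WINE)*.

## Appendix: Complete Proof for KWA

### Proof of Lemma 1

*Proof.* Monotonicity and the endpoint values follow from (2), $c\ge1$, and $(c-1)e^c=(U-L)/L$. Both sides of (3) equal $L$ at $y=0$, and both have derivative $\phi(y)-L$. □

### Proof of Theorem 1

*Proof.* If KWA rejects nothing, it is optimal. Otherwise, let $r$ be the last rejected item, let $y$ be the load when it arrives, and put $p=\phi(y+\epsilon)$.

Every rejected item has density at most $p$. Indeed, it arrived at a load of at most $y$. Either it did not fit, in which case $y+\epsilon>1$ and $p\ge U$, or its value was less than the integral of $\phi$ over an interval of length $w_i$ inside $[0,y+\epsilon]$.

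Cap the values at $\bar v_i=\min(v_i,pw_i)$, and let $S=\sum_i(v_i-\bar v_i)$. Only accepted items contribute to $S$, and any feasible set has capped value at most $p$. Therefore

$$\mathtt{OPT}(I)\le S+p,\qquad \mathtt{KWA}(I)=S+\sum_{i\text{ accepted}}\bar v_i .$$

Since $r$ is rejected, the fill-up test fails at $r$ and at all earlier items. So the items accepted before $r$ passed the threshold test, and as $\phi\le p$ on $[0,y]$, their capped values sum to at least $\int_0^y\phi$. The items after $r$ are all accepted and have capped density at least $L$. They weigh more than $1-y-\epsilon$, because the fill-up test fails at $r$. By (3) at $y+\epsilon$,

$$\sum_{i\text{ accepted}}\bar v_i\ \ge\ \int_0^y\phi+(1-y-\epsilon)L\ =\ \frac pc-\int_y^{y+\epsilon}\phi\ \ge\ \Big(\frac1c-\epsilon\Big)p .$$

Since $0<\frac1c-\epsilon\le1$, we get $\mathtt{KWA}(I)\ge(\frac1c-\epsilon)(S+p)\ge(\frac1c-\epsilon)\,\mathtt{OPT}(I)$. □

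### Proof of Theorem 2

Here and in the next proof, fix an integer $n\ge1/\epsilon$. A *block of density $d$* consists of $n$ items, each of weight $1/n$ and value $d/n$.

*Proof.* Present a block of density $cL=\phi(0)$ and then a block of density $L$, so that $\mathtt{OPT}=cL$. If $L=U$, then $c=1$ and KWA takes the first block. If $L<U$, each item of the first block fails the fill-up test, and also fails the threshold test because $\phi(0)/n<\int_0^{1/n}\phi$. The second block then passes the fill-up test. In both cases $\mathtt{KWA}=L$. □

*Remark.* If $L<U$, the same run occurs for any first-block density strictly between $cL$ and $n\int_0^{1/n}\phi$, and the ratio then exceeds $c$.

### Proof of Theorem 3

*Proof.* Let $k=\lfloor W\rfloor$ and $R=R_{\epsilon,W}(\mathtt{ALG})$, which we may assume is finite. Announce total weight $W$ and set $y_0=0$. For $j=1,\dots,k$, let $B_j$ be a block of density $\phi(y_{j-1})$, and let $y_j$ be the algorithm's expected load after $B_1,\dots,B_j$. Then $0=y_0\le\dots\le y_k\le1$, so all densities lie in $[L,U]$. The blocks depend on the algorithm, but not on the outcomes of its random choices.

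Let $I_j$ consist of $B_1,\dots,B_j$, followed by items of density $L$ and weight at most $\epsilon$ that bring the total weight to $W$. The algorithm is online and is told the same $W$ on every $I_j$. So on $I_j$ it takes expected weight $y_t-y_{t-1}$ from $B_t$ for each $t\le j$, and at most $1-y_j$ afterwards. By the monotonicity of $\phi$ and (3),

$$\mathbb E[\mathtt{ALG}(I_j)]\le\sum_{t=1}^j\phi(y_{t-1})(y_t-y_{t-1})+(1-y_j)L\le\int_0^{y_j}\phi+(1-y_j)L=\frac{\phi(y_j)}c .$$

Packing $B_j$ gives $\mathtt{OPT}(I_j)\ge\phi(y_{j-1})$. Hence

$$\frac Rc\ge\frac{\phi(y_{j-1})}{\phi(y_j)}\qquad\text{for }j=1,\dots,k .$$

Multiplying these inequalities gives $(R/c)^k\ge\phi(0)/\phi(y_k)\ge cL/U$. □
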